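# A Square-Root Threshold for Support-Optimal Play in Pay-as-Bid Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mean-based or gap-based learning converges in time average, every action used in the limit is a best response to the limit. Galgana, Golrezaei, and Teng showed that this *support optimality* guarantees 11/14 of the optimal welfare in pay-as-bid auctions with two bidders and two items. The guarantee rises to 5/6 for best-response-supported coarse correlated equilibria (BR-CCEs). They left larger auctions open.

We study their complete-information auction, with integer bids and strict no overbidding, for any number of bidders, $M$ items, and demands of at most $d$ items. Under support optimality, at most $d^2-1$ items are misallocated. For $d\ge4$ we construct BR-CCEs that lose a constant times $\min\{1,d^2/M\}$ of the optimal welfare. Both solution concepts therefore guarantee asymptotic efficiency exactly when $d=o(\sqrt M)$.

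Convergence is essential. With $d=3$, we construct forgiving, no-regret, gap-based dynamics whose average welfare loss exceeds a fixed fraction of the optimum infinitely often, in arbitrarily large markets. Nevertheless, all mean-based dynamics asymptotically obtain at least $1-1/e$ of the optimum, whether or not they converge or have low regret.

*Key words:* gap-based learning; mean-based learning; pay-as-bid auctions; price of anarchy; large markets

## 1. Introduction

Pay-as-bid (PAB) auctions often sell many items to bidders who each want a small share of the supply. Such a market should be nearly efficient, since a small bidder who bids too low is simply replaced. Whether this remains true for automated bidders depends on the correlations that learning creates among their bids.

Galgana, Golrezaei, and Teng [1] propose a way to restrict these correlations. They introduce gap-based algorithms (GBAs), a subclass of mean-based algorithms (MBAs), and identify two sets of possible limits:

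1. **Support-optimal distributions**, denoted $\mathcal P^*$, use only best responses to the opponents' joint distribution. Every time-average limit of MBAs lies in $\mathcal P^*$.
2. **BR-CCEs** are the support-optimal coarse correlated equilibria (CCEs). Every time-average limit of no-regret MBAs is a BR-CCE.

With two bidders and two items, the price of anarchy (PoA) is $11/14$ for $\mathcal P^*$. For BR-CCE it is $5/6$, the same as for mixed Nash equilibria (MNEs) [1, Theorem 2]. Two bidders are special, however, because the marginals of a support-optimal distribution then form an MNE. With more bidders, each one can face correlated opponents. We therefore ask:

*How small must bidders be for support optimality to force efficiency, and what survives when learning does not converge?*

### 1.1. Contributions

All results concern the model of Section 2. There are $M$ items, each bidder wants at most $d$ of them, and $V$ is the largest marginal value.

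**Contribution 1: A quadratic bound on misallocation.** Under any support-optimal distribution, at most $d^2-1$ units of demand outside the efficient allocation ever win (Theorem 1). The welfare loss is at most $(d^2-1)V$, and at most a fraction $2d/\sqrt M$ of the optimum.

**Contribution 2: Matching BR-CCEs.** For $4\le d\le M$, we construct a BR-CCE with loss $\Omega(\min\{d^2,M\})V$ (Theorem 2). The worst-case loss in multiples of $V$ is thus $\Theta(\min\{d^2,M\})$ for both concepts. At $d=\sqrt M$, each bidder wants a vanishing share of the supply, yet a constant fraction of welfare can be lost. The MNEs of the same instances are asymptotically efficient.

**Contribution 3: Welfare without convergence.** Contribution 1 does not extend to non-convergent play. With $d=3$, suitably chosen forgiving, no-regret GBAs lose a constant fraction of welfare along a sequence of horizons (Theorem 3). No MBA dynamics can lose more than a fraction $1/e$ asymptotically (Theorem 4).

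### 1.2. Related work

**1.2.1. Limits of mean-based learning.** MBAs were introduced by Braverman et al. [2], who exploit such a learner by first making a bid look attractive. Our example in Section 5 uses this idea, with the bait supplied by other learners. Kolumbus and Nisan [3] show that two-player limits of no-regret MBAs use no action that is weakly dominated on the opponent's support. They deduce efficiency in first-price auctions. Our counting argument uses a many-player version of that property. Deng et al. [4] study when MBAs converge in single-item auctions. The closest result to ours is the two-bidder, two-item theorem of [1].

**1.2.2. Efficiency of pay-as-bid auctions.** The smoothness method of Syrgkanis and Tardos [5] gives a $1-1/e$ equilibrium guarantee for PAB, due to de Keijzer et al. [6]. It applies to learning through a regret bound, which MBAs need not satisfy. Inefficient MNEs are constructed in [7, 8]. Feldman, Lucier, and Nisan [9] build inefficient single-item CCEs from correlated bids at a random price, and we borrow that device in Theorem 2.

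**1.2.3. Large markets.** Swinkels [10] proves asymptotic efficiency for Bayes–Nash equilibria. Hartline, Shah, and von Allmen [11] treat approximate equilibria with independent unit-demand bidders under a density condition. These results rely on independence across bidders, which BR-CCEs lack.

## 2. Preliminaries

**Auction setting.** There are $M$ identical items. Bidder $n$ has positive integer marginal values $v^n_1\ge\dots\ge v^n_{d_n}$, where $d_n\le d\le M$ and $\sum_n d_n\ge M$. The setting of [1] is $d_n=M$. We call a pair $(n,m)$ a *unit*.

Bidder $n$ submits a nonincreasing integer vector with $0\le b^n_m<v^n_m$. The $M$ highest bids win and are paid. Ties favor lower-indexed bidders and, within a bidder, earlier units. We order *levels* $(b,n)$ first by the bid $b$ and then by the priority of $n$. Then

$$
(n,m)\text{ wins with bid }b\iff\text{at most }M-m\text{ opposing bids are above }(b,n).\tag{1}
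$$

The least nonnegative integer $b$ satisfying (1) is the unit's *threshold* $c^n_m$. It depends only on opposing bids, and

$$
u^n(\mathbf b)=\sum_m (v^n_m-b^n_m)\,\mathbf 1\{b^n_m\ge c^n_m\}.\tag{2}
$$

The *efficient* units are the $M$ units that win when every unit bids its value minus one. Their total value is $\mathrm{OPT}$, and all other units are *inefficient*. Welfare $\mathrm{WEL}$ is the expected total value of the winning units.

**Definition 1 (Solution concepts [1]).** A distribution $\mathbf p$ over bid profiles belongs to $\mathcal P^*$ if every action in the support of each marginal $\mathbf p^n$ maximizes $u^n(\cdot,\mathbf p^{-n})$. It is a BR-CCE if, in addition, $u^n(\mathbf p)\ge\max_{\mathbf a}u^n(\mathbf a,\mathbf p^{-n})$ for every $n$.

For a class $\mathcal E$, let $\mathrm{PoA}_{\mathcal E}(M,d)$ be the infimum of $\mathrm{WEL}/\mathrm{OPT}$ over its members, across instances with any number of bidders.

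**Learning setting.** We use the expected-feedback model of [1]. In round $t$, bidders randomize independently with strategies $\mathbf p^n_t$. The time average of joint play is $\bar{\mathbf p}_t$, and *convergence* means convergence of $\bar{\mathbf p}_t$. The cumulative payoff of an action is $U^n_t(\mathbf a)=\sum_{\tau<t}u^n(\mathbf a,\mathbf p_\tau^{-n})$. Its *gap* is $\Delta^n_t(\mathbf a)=\max U^n_t-U^n_t(\mathbf a)$.

**Definition 2 (Algorithm classes [1, 2]).** A rule is an MBA if, for some $\beta_t\to0$, actions with gap at least $t\beta_t$ have probability at most $\beta_t$.

It is a GBA with exponent $\alpha_n\in(0,1)$ if $p^n_t(\mathbf a)$ is within constant factors of $\gamma^n_t(\Delta^n_t(\mathbf a))$ for nonincreasing functions $\gamma^n_t$ with values in $[0,1]$. These must stay bounded away from zero on gaps $O(t^{\alpha_n})$ and tend to zero on gaps $\omega(t^{\alpha_n})$.

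GBA dynamics are *forgiving* if $\sum_{\tau<t}\gamma^i_\tau(\kappa\tau)=O(t^{\alpha_n})$ for all $i\ne n$ and $\kappa>0$.

We need a standard lattice argument, a version of which appears in [1, Lemma 1].

**Lemma 1 (Least maximizers).** *Fix a bidder $n$, an integer $j\le d_n$, and a nonnegative measure $\mu$ on opposing profiles. For a feasible bid $\mathbf a$ on the first $j$ units, let $G(\mathbf a,\mu)$ be their payoff against $\mu$. Then $G(\cdot,\mu)$ has a coordinatewise least maximizer $\mathbf a$. Every best response $\mathbf b$ to $\mu$ satisfies $b_m\ge a_m$ for $m\le j$.*

*Proof.* By (2), $G(\mathbf a\wedge\mathbf a')+G(\mathbf a\vee\mathbf a')=G(\mathbf a)+G(\mathbf a')$. Maximizers are therefore closed under coordinatewise minima. Let $\mathbf a$ be the least one, and let $\mathbf b'$ be the first $j$ coordinates of $\mathbf b$. Replacing $\mathbf b'$ by $\mathbf b'\vee\mathbf a$ is feasible, so $G(\mathbf b'\vee\mathbf a)\le G(\mathbf b')$. Hence $\mathbf b'\wedge\mathbf a$ is a maximizer, which forces $\mathbf b'\ge\mathbf a$. $\square$

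## 3. Support Optimality: Counting the Units That Can Win

A best-responding bidder gives up a winnable unit only when pursuing it would require raising its earlier bids. We show that in a suitably chosen supported profile, few bidders can be in this position.

**Theorem 1 (Quadratic misallocation).** *Under any $\mathbf p\in\mathcal P^*$, at most $d^2-1$ inefficient units win with positive probability, and*

$$
\mathrm{OPT}-\mathrm{WEL}(\mathbf p)\le\min\Big\{(d^2-1)V,\ \frac{2d}{\sqrt M}\,\mathrm{OPT}\Big\}.
$$

*If the support of $\mathbf p$ is a product set, as for an MNE, then $d^2-1$ can be replaced by $d-1$.*

*Proof.* Call a bid *viable* for $(n,m)$ if it wins with positive probability against $\mathbf p^{-n}$. Call $(n,m)$ *live* if $v^n_m-1$ is viable for it. By (1), a bidder's live units form a prefix of its units, and so do the viable bids in any of its bid vectors. Every efficient unit is live, as is every unit that wins with positive probability. It suffices to show that at most $M+d^2-1$ units are live.

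*Step 1: Choose a profile.* Let $z_0$ be the lowest level of a viable bid in any supported action, and let this bid belong to $(n_0,m_0)$. Choose a supported profile $\boldsymbol\sigma$ against whose opposing bids it wins. In $\boldsymbol\sigma$, the opponents of $n_0$ have at most $M-m_0\le M-1$ bids above $z_0$. These include all their viable bids.

*Step 2: Locate the bidders who withhold demand.* Say that $n\ne n_0$ *withholds* if some live unit of $n$ has a non-viable bid in $\boldsymbol\sigma$. Let $m$ be the first such unit. Put $b=\min\{\sigma^n_{m-1},v^n_m-1\}$, with $\sigma^n_0=\infty$.

If $b$ were viable for $(n,m)$, raising this one bid to $b$ would be a profitable deviation. So $b$ is not viable. Because the unit is live, it follows that $m\ge2$ and $b=\sigma^n_{m-1}$.

Let $z_n=(\sigma^n_{m-1},n)$. This is the level of a viable bid, so it is above $z_0$. By (1), the opponents of $n$ have at least $M-m+1$ bids above $z_n$. Adding the first $m-1$ bids of $n$ gives

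$$
\boldsymbol\sigma\text{ has at least }M\text{ bids at or above }z_n.\tag{3}
$$

*Step 3: Count.* Suppose $k\ge1$ bidders withhold, and let $z$ be the highest of their levels $z_n$. By (3), the opponents of $n_0$ have at least $M-d$ bids at or above $z$. The other $k-1$ withholders each have a bid strictly between $z_0$ and $z$. Thus $M-d+k-1\le M-1$, so $k\le d$.

Each withholder has at most $d-1$ live units with non-viable bids. Counting all units of $n_0$, the number of live units is at most

$$
d+(M-1)+d(d-1)=M+d^2-1 .
$$

*Step 4: Product supports.* In this case we can choose $\boldsymbol\sigma$ to contain the action defining $z_0$. Then at most $(M-m_0)+(m_0-1)=M-1$ bids are strictly above $z_0$. By (3), nobody withholds, so at most $M+d-1$ units are live.

Each displaced efficient unit costs at most $V$, which gives the additive bounds. Appendix A proves the relative bound. $\square$

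## 4. Correlated Withholding: The Quadratic Loss Is Attained

The proof of Theorem 1 allows about $d$ bidders to withhold about $d$ units each. This happens when two groups of bidders take turns holding the supply. We first give a two-profile example and then add the CCE inequalities.

### 4.1. A Two-Profile Example

**Proposition 1 (Alternating groups).** *Let $M=rd$ for integers $1\le r<d$.*

1. *If $r=d-1$, some instance has a $\mathbf p\in\mathcal P^*$ under which, with positive probability, all $d^2-d$ winners are inefficient.*
2. *If $r<d/2$, some instance with $2r+1$ bidders has a $\mathbf p\in\mathcal P^*$ with $\mathrm{WEL}(\mathbf p)/\mathrm{OPT}\le\frac34+\frac{M}{2d^2}$.*

*Proof.* Take an integer $\kappa$ with $\kappa(d-r)>d$, and set

$$
v=\kappa d,\qquad \ell=\kappa r,\qquad h=\ell+d-1,\qquad \pi=\frac{v-h}{v-\ell}.
$$

Every bidder has $d$ units of equal value. Rows are in priority order.

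| Bidders | Value | Profile I (probability $\pi$) | Profile II (probability $1-\pi$) |
|---|---|---|---|
| $r$ strong | $v$ | $(h,\dots,h)$ | $(0,\dots,0)$ |
| $r$ weak | $h+1$ | $(\ell,0,\dots,0)$ | $(h,\dots,h)$ |
| One dummy | $h+1$ | $(0,\dots,0)$ | $(h,\dots,h,\ell)$ |

The dummy cannot win in either profile, so all its actions are best responses.

A weak bidder cannot win in Profile I. In Profile II its thresholds are $(\ell,h,\dots,h)$. There, an action with first bid $h$ earns at most $d$, and any other action earns at most $h+1-\ell=d$. Both prescribed actions attain $d$.

A strong bidder has all thresholds equal to $h$ in Profile II. In Profile I, its first $d-r$ thresholds are $0$ and the rest are $\ell$. If $b_{d-r}\ge\ell$, every unit earns at most $\pi(v-\ell)=v-h$ in expectation. Otherwise only the first $d-r$ units earn anything, for a total of at most $\pi(d-r)v=d(v-h)$. Both prescribed actions attain $d(v-h)$. Hence $\mathbf p\in\mathcal P^*$.

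Since $v>h+1$, all winners in Profile II are inefficient, which proves the first claim. For the second, take $\kappa=2$. The relative loss is

$$
(1-\pi)\frac{v-h-1}{v}=\frac{d-1}{2(d-r)}\cdot\frac{d-2r}{2d}\ge\frac14-\frac{M}{2d^2}.\qquad\square
$$

### 4.2. Adding the CCE Inequalities

This example is not a CCE. A strong bidder earns $\pi d(v-h)$, whereas always bidding $h$ would earn $d(v-h)$. One might hope that no-regret learning therefore removes the quadratic loss. It changes only the constant.

**Theorem 2 (Inefficient BR-CCEs).** *For all $4\le d\le M$, there is an instance with $\mathrm{OPT}=MV$ and a BR-CCE $\mathbf p$ such that*

$$
\mathrm{OPT}-\mathrm{WEL}(\mathbf p)\ge\frac{\min\{d^2,M\}}{1625}\,V .
$$

*Moreover, $\mathbf p$ is the time-average limit of some no-regret MBA dynamics.*

*Proof overview.* We replace Profile I by a family of profiles with a random price, supported by an additional rival bidder. The rival's bid distribution makes the strong bidders indifferent across prices. Their bid distribution in turn makes the rival indifferent. We couple the two so that the strong bidders win whenever they bid a positive amount. No fixed bid can imitate this timing, and the gain compensates them for the profile in which they lose. Appendix B gives the full proof.

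**Corollary 1 (Square-root threshold).** *For $4\le d\le M$,*

$$
\frac{\min\{1,d^2/M\}}{1625}\le 1-\mathrm{PoA}_{\text{BR-CCE}}(M,d)\le 1-\mathrm{PoA}_{\mathcal P^*}(M,d)\le\frac{2d}{\sqrt M}.
$$

*As $M\to\infty$, either PoA tends to one if and only if $d=o(\sqrt M)$.*

In the instances of Theorem 2, every MNE has relative loss at most $(d-1)/M$ by Theorem 1. Thus, when $\sqrt M\le d=o(M)$, their MNEs are asymptotically efficient and their worst BR-CCEs are not.

## 5. Non-Convergent Play: Recurring Price Collapses

Theorem 1 constrains limits. For bounded demand, one might expect it also to constrain every long run of a well-behaved GBA. The next example rules this out.

**Theorem 3 (Convergence is necessary).** *For every $M=3k$ with $k\ge12$, there are an instance with $d=V=3$ and forgiving, no-regret GBA dynamics such that*

$$
\liminf_{t\to\infty}\mathrm{WEL}(\bar{\mathbf p}_t)\le\Big(1-\frac1{234}\Big)\mathrm{OPT}.
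$$

*Every limit of convergent MBA dynamics in the same instance has welfare at least $\big(1-\frac{8}{3M}\big)\mathrm{OPT}$.*

*Proof overview.* The efficient bidders run Hedge. The others run Hedge with bounded multiplicative weights that follow a fixed schedule. While the efficient bidders all bid $(2,2,2)$, the others cannot win, so their gaps are negligible and the weights determine their bids.

These losing bids gradually make $(1,1,0)$ the efficient bidders' best action in hindsight. All of them then give up their third unit at nearly the same time, and correcting the mistake takes a constant fraction of the elapsed time. Competition eventually restores the high price, and the process repeats. Appendix C gives the full proof.

Such losses are nevertheless bounded. This does not follow from the restriction of MBA play to correlated-rationalizable actions, since that restriction alone has PoA zero [1, Theorem 2].

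**Theorem 4 (Welfare without convergence or low regret).** *If every bidder uses an MBA, then*

$$
\liminf_{t\to\infty}\mathrm{WEL}(\bar{\mathbf p}_t)\ge(1-1/e)\,\mathrm{OPT}.
$$

*The same lower bound holds for every $\mathbf p\in\mathcal P^*$.*

*Proof overview.* In a scaling limit of the dynamics, Lemma 1 shows that each bidder bids at least its least hindsight-optimal bid on its efficient units. Bidding more can cause regret through overpayment, but it cannot lose those units. If the bidder paid only its thresholds, it would therefore earn at least the best fixed payoff on them. This weaker property suffices for the smoothness argument. Appendix D gives the full proof.

## 6. Extensions and Additional Considerations

**Unrestricted demand.** Proposition 1 with $r=1$ and Theorem 4 place the PoA of $\mathcal P^*$ over all auctions in $[1-1/e,\,3/4]$. In particular, the $11/14$ guarantee fails with three bidders and sufficiently many items.

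**Full-length value vectors.** The examples of Section 4 can be written with exactly $M$ positive values per bidder, as in [1]. Add one to every value and bid, and pad with units of value one. Each bidder then faces at least $M$ positive opposing bids, so zero bids never win. The equilibrium conditions and the absolute welfare loss are unchanged.

**What remains open.** The loss is determined up to constants in multiples of $V$. As a fraction of $\mathrm{OPT}$, its order below the threshold is only placed between $d^2/M$ and $d/\sqrt M$. Theorem 2 is realized by no-regret MBAs, and we do not show that it is a GBA limit. Theorem 3 uses scheduled weights, so it does not settle the case in which everyone runs unmodified Hedge.

## 7. Conclusion

Support optimality guarantees asymptotic efficiency in PAB exactly when demands are $o(\sqrt M)$, and the CCE inequalities do not move this threshold. Without convergence, even demand three allows a constant loss, although mean-based learning always retains $1-1/e$ of the optimum. An asymptotic-efficiency guarantee for GBA limits beyond $\sqrt M$ would have to use a further property, such as their exploration of small-gap actions.

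## References

[1] Galgana R, Golrezaei N, Teng Y. Gap-based learning in multi-unit markets. Manuscript.

[2] Braverman M, Mao J, Schneider J, Weinberg SM (2018) Selling to a no-regret buyer. *EC*. arXiv:1711.09176.

[3] Kolumbus Y, Nisan N (2022) Auctions between regret-minimizing agents. *WWW*. arXiv:2110.11855.

[4] Deng X, Hu X, Lin T, Zheng W (2022) Nash convergence of mean-based learning algorithms in first price auctions. *WWW*. arXiv:2110.03906.

[5] Syrgkanis V, Tardos É (2013) Composable and efficient mechanisms. *STOC*. arXiv:1211.1325.

[6] de Keijzer B, Markakis E, Schäfer G, Telelis O (2013) On the inefficiency of standard multi-unit auctions. arXiv:1303.1646.

[7] Christodoulou G, Kovács A, Sgouritsa A, Tang B (2016) Tight bounds for the price of anarchy of simultaneous first-price auctions. *ACM Transactions on Economics and Computation*. arXiv:1312.2371.

[8] Markakis E, Sgouritsa A, Tsikiridis A (2021) Towards a characterization of worst case equilibria in the discriminatory price auction. *WINE*.

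[9] Feldman M, Lucier B, Nisan N (2016) Correlated and coarse equilibria of single-item auctions. *WINE*. arXiv:1601.07702.

[10] Swinkels JM (1999) Asymptotic efficiency for discriminatory private value auctions. *Review of Economic Studies* 66.

[11] Hartline J, Shah A, von Allmen M (2026) Robust analysis of first-price auctions with large supply. arXiv:2611.10294.

[12] Monderer D, Samet D, Sela A (1997) Belief affirming in learning processes. *Journal of Economic Theory* 73.

## Appendix. Proofs and Additional Details

### A. The Relative Bound in Theorem 1

We may assume $d\le\sqrt M$, since the bound is otherwise trivial. Let $\theta\le\mathrm{OPT}/M$ be the smallest efficient value, and set $\rho=\mathrm{OPT}/(d\sqrt M)\ge\theta$. Let $q^n_m$ be the probability that $(n,m)$ loses. The welfare loss is at most $\sum v^n_mq^n_m$, summed over efficient units. By the count in Theorem 1, those of value at most $\rho$ contribute at most $d^2\rho$.

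Call a unit *large* if its value exceeds $\rho$. Large units are efficient, and there are at most $\mathrm{OPT}/\rho$ of them. A large unit $(n,m)$ always wins with bid $\theta$. Indeed, opposing bids of at least $\theta$ belong to efficient units, and the opponents have at most $M-m$ of these.

Fix a bidder and let $\mathbf a$ be its least best response, given by Lemma 1. Its supported actions are all at least $\mathbf a$, so bid $a_m$ wins with probability at most $1-q_m$. Large units with $a_m\ge\theta$ never lose. Let $I$ be its remaining large units. Raising their bids to $\theta$ is feasible and cannot be profitable, so

$$
\sum_{m\in I}(v_m-\theta)\le\sum_{m\in I}v_m(1-q_m).
$$

Thus $\sum_{m\in I}v_mq_m\le\theta|I|$. Summing over bidders, the total loss is at most

$$
d^2\rho+\frac{\theta\,\mathrm{OPT}}{\rho}\le\frac{2d}{\sqrt M}\,\mathrm{OPT}.\qquad\square
$$

### B. Proof of Theorem 2

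*Part 1: The construction.* Set $q=\lfloor d/4\rfloor$ and $r=\min\{\lceil q/2\rceil,\lfloor M/(4q)\rfloor\}$, so that $1\le 2r-1\le q$. Let

$$
V=65q,\qquad H=50q,\qquad h=38q+1,\qquad \ell=36q+2 .
$$

For integers $h\le b\le H$, define

$$
X(b)=\frac{q}{q+H-b},\qquad Y(b)=\frac{30q}{V-b}-1,
$$

and extend the first formula to $X(h-1)=1/13$. Both functions increase to $1$ at $H$. With $j=H-b$, the inequality $X(b)\le Y(b)$ reduces to $j(13q-j)\ge0$, which holds because $j\le12q-1$.

Draw $\xi$ uniformly from $(0,1]$. The state is *exceptional* if $\xi\le1/13$ and *normal* otherwise. In a normal state, let $x$ and $y$ be the least integers in $[h,H]$ with $X(x)\ge\xi$ and $Y(y)\ge\xi$. Then $y\le x$, and

$$
\Pr(\text{exceptional or }x\le b)=X(b),\qquad \Pr(\text{exceptional or }y\le b)=Y(b).
$$

The bidders are listed below in priority order. Each values all its units equally, and a single bid denotes a constant vector.

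| Bidders | Demand | Value | Exceptional state | Normal state |
|---|---|---|---|---|
| $M-4qr$ bystanders | $1$ | $V$ | $H$ | $H$ |
| $r$ strong | $4q$ | $V$ | $0$ | $x$ |
| One rival | $2q$ | $51q+1$ | $h$ | $y$ |
| $2r-1$ weak | $2q$ | $h+1$ | $h$ | $(\ell,0,\dots,0)$ |
| One dummy | $2q$ | $h+1$ | $(h,\dots,h,\ell)$ | $\ell$ on $q-2r+1$ units, then $0$ |

In a normal state, the bystanders and strong bidders win, and exactly $q$ bids equal $\ell$. In the exceptional state, the bystanders, the rival, and the weak bidders win. All thresholds below follow from (1).

*Part 2: The dummy and the weak bidders.* The dummy cannot win in any state, so its conditions hold trivially.

A weak bidder cannot win in a normal state. Its exceptional thresholds are $(\ell,h,\dots,h)$, and $h+1-\ell=2q$. As in Proposition 1, both prescribed actions are best responses, with payoff $2q/13$. Its realized payoff is also $2q/13$.

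*Part 3: The rival.* Its thresholds are $(\ell,h,\dots,h)$ in the exceptional state, and all equal $x+1$ in a normal state. A unit bid at $b\in[h,H]$ therefore earns

$$
X(b-1)(51q+1-b)=q,
$$

and a higher bid earns at most $q$. Units after the first earn nothing below $h$.

An action with first bid at least $h$ thus earns at most $2q^2$. Any other action earns at most $(51q+1-\ell)/13\le2q^2$. Every prescribed action attains $2q^2$. The realized payoff is $\frac1{13}\cdot2q\cdot13q=2q^2$.

*Part 4: The bystanders.* A bystander's threshold is $h$ in the exceptional state and $y$ otherwise. Its payoff $g(b)$ is zero below $h$, equals $V-b$ above $H$, and satisfies

$$
g(b)=Y(b)(V-b)=30q-(V-b)\qquad(h\le b\le H).
$$

So $g$ is nondecreasing up to $H$, where it attains its maximum $15q$. Always bidding $H$ satisfies both conditions of Definition 1.

*Part 5: Support optimality for the strong bidders.* All thresholds equal $h$ in the exceptional state. In a normal state, the first $q$ thresholds are $0$, the next $q$ are $\ell$, and the last $2q$ are $y$. Each of the last $2q$ units therefore has payoff function $g$.

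A constant bid $b\in[h,H]$ earns $2q(V-b)+2q\,g(b)=60q^2$. The zero vector earns $\frac{12}{13}qV=60q^2$. To see that no action earns more, put $\beta=b_{2q+1}$ and consider four cases.

- If $\beta>H$, every unit earns at most $15q$.
- If $h\le\beta\le H$, the total is at most $2q(V-\beta)+2q\,g(\beta)=60q^2$.
- If $\beta<h$ and $b_q\ge\ell$, only the first $2q$ units earn anything. Each earns at most $V-\ell<30q$.
- If $b_q<\ell$, only the first $q$ units earn anything. Each earns at most $\max\{\frac{12}{13}V,\,V-h\}=60q$.

*Part 6: The CCE inequality for the strong bidders.* Since $x\ge y$, a strong bidder wins all its units in every normal state. Its realized payoff per unit is

$$
\frac{12}{13}(V-H)+\sum_{b=h}^{H-1}\Big(X(b)-\frac1{13}\Big)\ \ge\ \frac{168q}{13}+\sum_{j=1}^{11q}\frac q{q+j}.
$$

Grouping the last sum into blocks of $q$ terms bounds it below by $q\sum_{i=2}^{12}1/i>2.1q$. Since $168/13+2.1>15$, the total realized payoff exceeds $4q\cdot15q=60q^2$. Hence $\mathbf p$ is a BR-CCE.

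*Part 7: Welfare.* Exactly $M$ units have value $V$, so $\mathrm{OPT}=MV$. In the exceptional state, $4qr$ items go to units of value at most $V-13q$. The expected loss is therefore at least $4qr\cdot V/65$. Since $q\ge d/7$,

$$
4qr\ge\min\{2q^2,M/2\}\ge\min\{d^2,M\}/25,
$$

which gives the stated bound.

*Part 8: Realization by learning.* We use the standard schedule-and-fallback device (see [3]). All probabilities in $\mathbf p$ are rational, so some periodic sequence of profiles has frequencies $\mathbf p$. Each bidder follows this sequence. If another bidder departs from it, the bidder switches permanently to Hedge, $p_t(\mathbf a)\propto\exp(U_t(\mathbf a)/\sqrt t)$.

Along the sequence, cumulative play is $t\mathbf p+O(1)$. Support optimality keeps the gaps of scheduled actions bounded, and the CCE inequality keeps regret bounded above. Hedge is mean-based, and from any round $s$ to round $t$ it earns at least $\max U_t-\max U_s-O(\sqrt t)$. Each rule is thus a no-regret MBA, and play converges to $\mathbf p$. $\square$

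### C. Proof of Theorem 3

**Instance.** In priority order, there are $k$ *strong* bidders with values $(3,3,3)$, then $M$ unit-demand *weak* bidders with value $2$, and finally two *rivals* with values $(3,3,3)$. Thus $\mathrm{OPT}=9k=3M$. Each winning inefficient unit costs at most $1$, so the claim about convergent dynamics follows from Theorem 1.

Weak bidders and rivals are *outsiders*. A bidder's *top* action bids value minus one on every unit. For a strong bidder, bid $2$ always wins, so the top action earns exactly $3$ per round.

**Algorithms.** Strong bidders use $p_t(\mathbf a)\propto\exp(U_t(\mathbf a)/t^{1/3})$. Outsiders use

$$
p_t(\mathbf a)\propto w_t(\mathbf a)\exp\big(U_t(\mathbf a)/t^{2/3}\big).
$$

Let $\varepsilon=\varepsilon_0/k$ for a sufficiently small absolute constant $\varepsilon_0$, and let $\eta=\varepsilon/(4(M+2))$. The distribution $w_t$ puts weight $\eta$ on the uniform distribution and weight $1-\eta$ on a target, which depends on the current mode:

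- In *hold* mode, each outsider's target is its top action.
- In *bait* mode, the first rival's target is uniform on $(0,0,0)$ and $(2,1,1)$. All other targets are the zero vector.

The mode schedule will be deterministic, with $O(\log t)$ changes by time $t$. All these rules are GBAs with $\gamma_t(\Delta)=e^{-\Delta/t^{\alpha}}$, where $\alpha\in\{1/3,2/3\}$. They are forgiving because $\sum_t\gamma_t(\kappa t)<\infty$.

They also have no regret, which is standard for the strong bidders. For an outsider, the potential $\theta\log\sum_{\mathbf a}w(\mathbf a)e^{U_t(\mathbf a)/\theta}$ is nonincreasing in $\theta$ and within $O(\theta)$ of $\max U_t$. In one round it rises by at most the earned payoff plus $O(1/\theta)$. Taking $\theta=t^{2/3}$, a stretch $[s,t)$ of constant mode earns at least $\max U_t-\max U_s-O(t^{2/3})$. Total regret is $O(t^{2/3}\log t)$.

**Hold phases.** Call a hold phase starting at time $t_0$ *admissible* if each rival's top action then has gap at most $t_0^{2/3}/2$. We claim that in every round of such a phase,

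$$
\text{all outsiders play their top actions with probability at least }1-\varepsilon.\tag{4}
$$

An outsider whose top gap is at most $t^{2/3}/2$ plays another action with probability at most $2\eta$. A weak bidder never wins with bid $0$, so its top gap is always zero.

A rival's unit wins with a bid below $2$ only if some weak bidder bids $0$ and the unit would win with bid $2$. These two events are independent, and the first has probability at most $\varepsilon$. A lower bid therefore earns at most $3\varepsilon$ times as much as bid $2$. The rival's top gap cannot increase, and (4) follows.

In particular, a strong bidder's zero bid wins with probability at most $\varepsilon$.

**Lemma 2 (Recovery).** *If an admissible hold phase lasts forever, the probability that some strong bidder plays a non-top action is summable over time.*

*Proof.* The actions $(0,0,0)$, $(1,0,0)$, $(2,0,0)$, and $(2,2,0)$ earn at most $2+9\varepsilon<3$ per round. Their gaps grow linearly, so their probabilities vanish. Call the other two actions containing a zero, $(1,1,0)$ and $(2,1,0)$, *short*.

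Let $E_i$ be the event that strong bidder $i$ plays a short action although its third unit would win with bid $1$. We first bound its frequency. Let $f_t$ be the probability that this unit would win with bid $1$, and let $A_t$ be the cumulative advantage of bid $1$ over bid $0$ on it. Then $A_{t+1}-A_t\ge2f_t-3\varepsilon$.

A short action has gap at least $A_t$, so its probability is summable over rounds with $A_t>\varepsilon t$. If $t'\le t$ is the last round with $A_{t'}\le\varepsilon t'$, then $\sum_{\tau<t'}f_\tau\le2\varepsilon t+O(1)$. Hence $E_i$ has cumulative probability at most $2\varepsilon t+O(1)$.

We now treat the strong bidders in the order $j=k,\dots,1$. Assume those after $j$ have summable non-top probability. Consider a profile in which they and all outsiders play top, and none of the four discarded actions occurs. If $s$ bidders before $j$ are short, then $M+3-s$ opposing bids are above $(1,j)$. So $j$ can win with a bid below $2$ only if $s\ge4$.

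In that case, let $i$ be the first short bidder. At least three later short bidders each have two bids below $(1,i)$. At most $M-3$ opposing bids are therefore above $(1,i)$, and $E_i$ occurs.

It follows that bids of $j$ below $2$ can win with asymptotic frequency at most $(2k+1)\varepsilon$. On each unit they earn less than $1/2$ on average, whereas bid $2$ earns $1$. Every non-top action of $j$ thus has a linear gap and summable probability. $\square$

**One collapse.** Start from an admissible hold phase and take a large perfect square $T$. Below, $O(\varepsilon)$ and $O(\varepsilon T)$ hide absolute constants. Other implicit constants may depend on $k$, $\varepsilon$, and the history before this phase, but not on $T$.

*Step 1: Bait.* Hold until time $5T$, and then switch to bait. Let $\tau\ge5T$ be the first time at which some strong bidder has a non-top action whose cumulative payoff is at least that of top minus $\sqrt T$.

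Between $5T$ and $\min\{\tau,13T\}$, non-top actions of strong bidders have probability $\exp(-\Omega(T^{1/6}))$. With Lemma 2, their total probability up to then is $O(1)$. When all strong bidders play top, no outsider can win and all strong bidders face the same thresholds. The outsiders' cumulative payoffs are therefore $O(1)$, and the strong bidders' cumulative payoffs agree up to $O(1)$. During bait, the outsiders' joint play is thus within total variation distance $\varepsilon$ of its target.

For a strong bidder, unit bids $(0,1,2)$ earn $(0,0,1)+O(\varepsilon)$ per round on average before $5T$. Under the bait target, its thresholds are $(0,0,0)$ or $(1,1,2)$ with equal probability. These bids then earn $(\frac32,2,1)$ on each of the first two units and $(\frac32,1,1)$ on the third. The resulting cumulative payoffs are as follows, up to $O(\varepsilon T)$. The last column is used in Step 3.

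| Action | At time $5T$ | After $6T$ rounds of bait | Payoff per round at thresholds $(1,1,1)$ |
|---|---|---|---|
| $(2,2,2)$ | $15T$ | $33T$ | 3 |
| $(1,1,0)$ | $0$ | $33T$ | 4 |
| $(2,1,0)$ | $5T$ | $32T$ | 3 |
| $(2,2,0)$ | $10T$ | $31T$ | 2 |
| $(1,1,1)$ | $0$ | $30T$ | 6 |
| $(1,0,0)$ | $0$ | $30T$ | 2 |
| $(2,1,1)$ | $5T$ | $29T$ | 5 |
| $(2,0,0)$ | $5T$ | $29T$ | 1 |
| $(2,2,1)$ | $10T$ | $28T$ | 4 |
| $(0,0,0)$ | $0$ | $27T$ | 0 |

Payoffs during bait are linear in time up to the same error. Hence $\tau=(11+O(\varepsilon))T$, and the action that triggers it is $(1,1,0)$.

*Step 2: Switch.* Continue the bait for $2\sqrt T$ rounds after $\tau$. The outsiders' gaps are $O(\sqrt T)=o(T^{2/3})$, so their play stays within $\varepsilon$ of the target. Lower bids by other strong bidders only lower thresholds. Thus $(1,1,0)$ earns at least $\frac{11}2-7\varepsilon\ge5$ per round. At the end of this window, it leads top by at least $\sqrt T$ for every strong bidder. Now return to hold. The new phase is admissible.

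*Step 3: Collapse.* We show by induction that, for the next $T$ rounds, $(1,1,0)$ leads every other action by at least $\sqrt T$. While it does, all strong bidders play it with probability $1-o(1)$. Bid $1$ then wins each unit, because at most $2(k-1)+6\le M-3$ opposing bids are above it. Bid $0$ wins with probability at most $\varepsilon$.

The last column of the table therefore applies up to $O(\varepsilon)$. The lead over top grows, and the lead over every other action remains at least $T-O(\varepsilon T)$. This completes the induction.

In each of these rounds, with probability at least $1-\varepsilon-o(1)$, the strong bidders win $2k$ items, the rivals win $6$, and the weak bidders win $k-6$. At the end of the stretch, the time is $(12+O(\varepsilon))T$. The average loss is then at least

$$
\frac{k-6}{13}\ge\frac k{26}=\frac{\mathrm{OPT}}{234}.
$$

**Repetition.** Begin in hold mode, which is admissible at $t=1$. Each collapse ends in an admissible hold phase, so the construction can be repeated with each $T$ at least twice the previous one. Expected-feedback dynamics are deterministic, so this defines a fixed schedule with $O(\log t)$ changes by time $t$. $\square$

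### D. Proof of Theorem 4

*Step 1: Welfare covers thresholds.* We claim that every profile satisfies

$$
\mathrm{WEL}(\mathbf b)\ge\sum_{(n,m)\text{ efficient}}\Big[c^n_m+(v^n_m-c^n_m)\mathbf 1\{b^n_m\ge c^n_m\}\Big].\tag{5}
$$

List the losing efficient units, keeping each bidder's units in increasing order. List the equally many winning inefficient units from lowest to highest rank.

Let $(n,m)$ be the $j$th unit of the first list, and suppose bidder $n$ wins $x_n$ items. Then $m\le x_n+j$, and $n$ owns no unit in the second list. Let $\beta$ be the bid of the $j$th unit in the second list. A bid of $\beta+1$ beats all losing bids and at least $j$ of the $M-x_n$ winning opposing bids. By (1), $c^n_m\le\beta+1$, which is at most the value of that inefficient unit. Summing over $j$ proves (5).

*Step 2: Pass to a scaling limit.* Take horizons $T_i\to\infty$ along which average welfare tends to its lower limit. For $s\in[0,1]$, let $\mu_i(s)=T_i^{-1}\sum_{\tau<sT_i}\mathbf p_\tau$, linearly interpolated. These paths are uniformly Lipschitz, so a subsequence converges uniformly to a path $\mu$. Its derivative $\nu(s)$ exists and is a probability distribution for almost every $s$.

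Suppose an action of bidder $n$ is not a best response to $\mu^{-n}(s)$, where $s>0$. In a fixed neighborhood of $s$, its gap is $\Omega(T_i)$, so its probability tends to zero there. Thus $\nu(s)$ uses only best responses to $\mu(s)$.

For $\mathbf p\in\mathcal P^*$, the path $\mu(s)=s\mathbf p$ has the same property. In both cases it remains to bound $\mathrm{WEL}(\mu(1))$.

*Step 3: Compare with the best fixed bid.* Fix a bidder. Let $G$ be the payoff of its efficient units, and let $\mathbf a(s)$ be the least maximizer of $G(\cdot,\mu(s))$. Put $\Phi(s)=\max_{\mathbf a}G(\mathbf a,\mu(s))$, which is Lipschitz.

The function $s'\mapsto\Phi(s')-G(\mathbf a(s),\mu(s'))$ is nonnegative and vanishes at $s$. Hence $\Phi'(s)=G(\mathbf a(s),\nu(s))$ for almost every $s$. This is the envelope identity familiar from continuous-time fictitious play [12].

By Lemma 1, each action used by $\nu(s)$ is at least $\mathbf a(s)$ on the efficient units. On each of them,

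$$
(v_m-c_m)\mathbf 1\{b_m\ge c_m\}\ge(v_m-a_m(s))\mathbf 1\{a_m(s)\ge c_m\}.
$$

Taking expectations under $\nu(s)$ and integrating gives

$$
\mathbb E_{\mu(1)}\sum_{m\text{ efficient}}(v_m-c_m)\mathbf 1\{b_m\ge c_m\}\ge\Phi(1).\tag{6}
$$

*Step 4: Apply the smoothness deviation.* Following [5, 6], draw $\xi$ with density $1/(1-\xi)$ on $[0,1-1/e]$, and bid $a_m=\lfloor\xi v_m\rfloor$. This vector is feasible. Since thresholds are integers, unit $m$ wins exactly when $\xi v_m\ge c_m$, and it then earns at least $(1-\xi)v_m$. Its expected payoff is at least $(1-1/e)v_m-c_m$. Therefore

$$
\Phi(1)\ge\sum_{m\text{ efficient}}\Big[(1-1/e)v_m-\mathbb E_{\mu(1)}c_m\Big].
$$

Combining this with (5) and (6), and summing over bidders, gives $\mathrm{WEL}(\mu(1))\ge(1-1/e)\,\mathrm{OPT}$. $\square$
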